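# The complexity of optimal risk sharing among many agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents who share a bounded risk with an arbitrary law. Their utilities are rank-linear, concave, monotone and compatible with second order stochastic dominance, and their marginal utilities are bounded. We give a deterministic algorithm whose normalized welfare loss after $k$ stages is at most $4^{-k}$. To reach a loss $\delta$, it makes $O(N\log N/\sqrt\delta)$ queries about the utilities of binary lotteries and performs $(N/\sqrt\delta)^{1+o(1)}$ operations. We prove that every algorithm, even a randomized one, needs $\Omega(N/\sqrt\delta)$ such queries in the worst case. The query bound is thus optimal in $\delta$, and optimal in $N$ up to a logarithm.

**Keywords:** risk sharing, comonotonicity, rank-linear utility, minimum-cost flow, query complexity.

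## 1 Introduction

The theory of efficient risk sharing began with Borch [5] and Arrow [2]. For risk-averse agents with law invariant preferences, attention can be restricted to comonotone allocations [17], and the two-agent problem was analyzed in [8]. Later work has characterized the optima of larger economies, for instance with rank-dependent utilities [16] or monetary utilities [13]. Closed forms are available only in special cases.

Carlier and Lachapelle [9] proposed a method for any number of agents with rank-linear utilities. Their Theorem 4.1 states that a conditional gradient iteration converges uniformly when the integrand is strictly concave and continuously differentiable. It gives no rate and does not address discretization. With a Lipschitz gradient, general theory yields a welfare loss $O(1/k)$ after $k$ iterations [15]. Boonen, Liu and Wang [4] later proposed an algorithm for equilibria in comonotone markets. Bernard, Blier-Wong and Lauzier [3] treat distortion risk measures under operational constraints. They obtain a linear program on a grid, which becomes a transportation problem under capacity limits, and they prove convergence of the grid values. We are not aware of an earlier determination of the complexity of the problem of [9].

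We determine its query complexity up to a factor $\log N$. We assume that the risk is bounded and that the integrands are concave and nondecreasing in wealth, with bounded marginal utilities that decrease with the rank. Neither smoothness nor a density is required. Theorem 4.1 reaches a normalized loss $\delta$ with $O(N\log N/\sqrt\delta)$ queries and $(N/\sqrt\delta)^{1+o(1)}$ operations. Theorem 4.5 shows that $\Omega(N/\sqrt\delta)$ queries are necessary. The factor $\log N$ disappears under a bounded curvature ratio, a condition met by the product and logarithmic utilities of [9]. Under strict concavity we recover uniform convergence on the support of the risk, and a quantitative concavity assumption gives a geometric rate per stage. We also show that the loss of the method of [9] need not be $o(1/k)$.

After discretization, the problem becomes a network flow with concave gains and $O(N/\sqrt\delta)$ arcs. Such flows can be computed in almost-linear time when suitable barriers for the gains are supplied [10]. For decomposable convex functions given by an oracle, the general query bound of Dong, Jiang, Lee, Padmanabhan and Ye [11] carries a logarithm of the precision, which they show to be unavoidable in their setting. Our main step removes this logarithm for risk sharing. We build a lower model of an agent's utility, valid for all sharing rules, from only $O(\log N)$ queries per state on average.

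Several ingredients are borrowed. Iterated piecewise linear models go back to Meyer [18] and to Hochbaum and Shanthikumar [14]. Comparing a model at a shortened step with the true objective is the principle of iterative refinement [1]. Our rectangles form a Whitney decomposition, and our sampling follows the idea of sparse grids. The linear flow problems are solved by the algorithm of [6].

The convergence theorem of [9] allows a general concave integrand of the vector of shares. We treat only the sums over agents that arise in risk sharing. Our results are theoretical, and we report no experiments.

Section 2 reduces the problem to a flow problem, and Section 3 constructs the model. Section 4 contains the algorithm, its analysis and the lower bounds.

## 2 Reduction to a flow problem

Let $N\ge2$, and let the aggregate risk $X$ take its values in $[0,1]$. We write $q_Y$ for the quantile function of a random variable $Y$, and $q=q_X$. Agent $i$ has the rank-linear utility
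$$V_i(Y)=\int_0^1L_i(t,q_Y(t))\,dt,$$
where $L_i:[0,1]^2\to\mathbb R$ and $L_i(t,0)=0$. Our standing assumptions are:

- **(H1)** $L_i(t,\cdot)$ is concave, nondecreasing and 1-Lipschitz;
- **(H2)** $t\mapsto L_i(t,x')-L_i(t,x)$ is nonincreasing whenever $x\le x'$.

For smooth integrands these are, after normalization, the conditions of [9, §2.4]. If the risk is bounded by $b$ and marginal utilities by $B$, rescaling multiplies all welfare errors by $Bb$.

Let $\mathcal A$ be the set of *rules* $\varphi:[0,1]\to\mathbb R_+^N$ with nondecreasing components and $\sum_i\varphi_i(z)=z$. Each $\varphi_i$ is 1-Lipschitz and vanishes at $0$, so $\mathcal A$ is convex and compact for the uniform norm. The risk-sharing problem is
$$J^*=\max_{\varphi\in\mathcal A}J(\varphi),\qquad J(\varphi)=\sum_{i=1}^NV_i(\varphi_i(X)).\tag{2.1}$$
Restricting to such rules entails no loss of welfare; see [9, Theorem 2.8 and Remark 2.10].

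### 2.1 Preliminaries

Put
$$U_i(t,x)=\int_t^1L_i(s,x)\,ds.$$
This is the utility of the lottery that pays $x$ with probability $1-t$ and zero otherwise. A *query* $(i,t,x)$ returns $U_i(t,x)$ and its one-sided derivatives in $x$. An *operation* is an arithmetic operation, a comparison, a rounding, or an evaluation of $\mathbb P(X\in I)$ or $\mathbb E(X1_{X\in I})$ for an interval $I$.

We extend $L_i(t,\cdot)$ to $\mathbb R$ with slope $1$ on the left of $0$ and slope $0$ on the right of $1$. This preserves (H1) and (H2). The right derivative $\partial_xL_i$ lies in $[0,1]$ and is nonincreasing in both variables.

The following fact is well known [8].

**Lemma 2.1.** *Let $Y,Z$ take values in $[0,1]$, with $\mathbb E\chi(Y)\le\mathbb E\chi(Z)$ for all convex $\chi$. Then $V_i(Y)\ge V_i(Z)$.*

*Proof.* By concavity,
$$V_i(Z)-V_i(Y)\le\int_0^1\partial_xL_i(t,q_Y(t))\,(q_Z-q_Y)(t)\,dt.$$
The first factor is nonincreasing. The function $t\mapsto\int_0^t(q_Z-q_Y)$ is nonpositive and vanishes at $0$ and $1$. Integration by parts gives the result. □

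### 2.2 Discretization of the aggregate risk

Fix $k\ge0$ and set $h=2^{-k}$. Starting from $[0,1]$, bisect every dyadic interval $I$ such that
$$|I|>h\qquad\text{or}\qquad |I|\,\mathbb P(X\in\operatorname{int}I)>h^2.$$
This adaptive bisection, in the style of Birman and Solomjak, produces a grid $0=z_0<\dots<z_n=1$. The grids are nested in $k$. Every multiple of $h$ in $[0,1]$ is a node, and every node is a multiple of $h^2$. For $l\ge k$, fewer than $4^k2^{-l}$ intervals of length $2^{-l}$ are bisected. Hence
$$n\le3/h.$$

Let $\Pi_k$ denote piecewise affine interpolation on the grid. Define a random variable $X_k$, with values among the nodes, by
$$\mathbb E\chi(X_k)=\mathbb E(\Pi_k\chi)(X)\qquad\text{for all }\chi.$$
This is the classical mean-preserving spread to the endpoints of the cells. Its law is computed in $O(1/h)$ operations. Let $J_k$ and $J_k^*$ be defined by (2.1) with $X_k$ in place of $X$. Let $\mathcal A_k$ be the set of rules that are affine on each cell. The maximum $J_k^*$ is attained in $\mathcal A_k$, since $J_k$ depends only on nodal values.

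**Lemma 2.2.**

(i) *If $\varphi\in\mathcal A_k$, then $J_k(\varphi)\le J_{k+1}(\varphi)\le J(\varphi)$.*

(ii) *$J^*\le J_k^*+h^2/4$.*

*Proof.* (i) For convex $\chi$, the function $\chi\circ\varphi_i$ is convex on each cell. Thus $\Pi_k(\chi\circ\varphi_i)\ge\Pi_{k+1}(\chi\circ\varphi_i)\ge\chi\circ\varphi_i$, and Lemma 2.1 applies.

(ii) Write $q_k=q_{X_k}$, $Q(t)=\int_0^tq$ and $Q_k(t)=\int_0^tq_k$. For $\chi=(z-\cdot)_+$, the function $\Pi_k\chi-\chi$ vanishes outside the interior of a cell $I$ containing $z$, and it lies between $0$ and $|I|/4$. Therefore
$$0\le\mathbb E(z-X_k)_+-\mathbb E(z-X)_+\le h^2/4.$$
We have $Q(t)=\max_{z\in[0,1]}\{tz-\mathbb E(z-X)_+\}$, and likewise for $Q_k$. It follows that $0\le Q-Q_k\le h^2/4$. Also $Q(1)=Q_k(1)$.

We may assume that $L_i$ is $C^1$ in $x$. Indeed, the integrand $\varepsilon^{-1}\int_0^\varepsilon(L_i(t,x+s)-L_i(t,s))\,ds$ has this property, satisfies our assumptions, and differs from $L_i$ by at most $\varepsilon$.

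Let $\varphi$ maximize $J_k$, and set
$$m_i(t)=\partial_xL_i(t,\varphi_i(q_k(t))),\qquad p_i(t)=\int_t^1m_i,\qquad P=\max_ip_i.$$
Each $p_i$ is convex, so $\pi=-P'$ is nonincreasing with values in $[0,1]$. Let $Y$ take values in $[0,1]$, with distribution function $F_Y$. Fubini's theorem and pointwise maximization over the simplex give
$$\max_{\psi\in\mathcal A}\sum_i\int_0^1m_i\,\psi_i(q_Y)
=\max_{\psi\in\mathcal A}\sum_i\int_0^1p_i(F_Y(z))\psi_i'(z)\,dz
=\int_0^1P(F_Y(z))\,dz=\int_0^1\pi q_Y.$$
For $Y=X_k$, the first-order condition says that $\varphi$ attains this maximum. By concavity, every $\psi\in\mathcal A$ therefore satisfies
$$J(\psi)-J_k^*\le\sum_i\int_0^1m_i\,(\psi_i(q)-\varphi_i(q_k))
\le\int_0^1\pi(q-q_k)=\int_0^1(Q-Q_k)\,d(-\pi)\le\frac{h^2}4.\qquad\square$$

### 2.3 Network reformulation

Put $w_j=\mathbb P(X_k=z_j)$ and $t_j=w_0+\dots+w_j$. Then
$$J_k(\psi)=\sum_{i=1}^N\sum_{j=1}^nf_{ij}(\psi_i(z_j)),\qquad f_{ij}=U_i(t_{j-1},\cdot)-U_i(t_j,\cdot).\tag{2.2}$$
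Each $f_{ij}$ is concave, with slopes in $[0,w_j]$.

Consider a network with sources $s_j$ of supply $z_j-z_{j-1}$, intermediate vertices $v_{ij}$, and one sink. Its arcs are $s_j\to v_{ij}$ and $v_{ij}\to v_{i,j+1}$, where $v_{i,n+1}$ denotes the sink. Feasible flows correspond exactly to rules $\psi\in\mathcal A_k$: the arc leaving $v_{ij}$ carries $\psi_i(z_j)$.

We use the following result [6, Theorem 1.1]. *On a graph with $m$ arcs, with integer demands and capacities bounded by $U$ and integer costs bounded by $C$ in absolute value, an exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log C$.*

From now on, $\tau=h^2/256$.

**Lemma 2.3.** *Let $g_{ij}$ be explicitly given concave, piecewise affine, 2-Lipschitz functions on $[0,1]$, with $O(Nh^{-1}\log(N/h))$ pieces in total. Then $\sum_{i,j}g_{ij}(\psi_i(z_j))$ can be maximized over $\mathcal A_k$, up to an error $\tau$, in $(N/h)^{1+o(1)}$ operations.*

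*Proof.* Let $\eta$ be the largest power of $1/2$ not exceeding $\tau/(3Nn)$. Replace each $g_{ij}$ by its interpolant on $\eta\mathbb Z$. Then round the slopes down to multiples of $\eta$, keeping the value at $0$. Concavity is preserved, the number of pieces at most triples, and the objective decreases by an amount in $[0,3Nn\eta]\subset[0,\tau]$.

Replace the arc leaving $v_{ij}$ by one parallel arc for each piece. Its capacity is the length of the piece, and its cost is minus the slope. Give the arcs $s_j\to v_{ij}$ capacity $1$ and cost $0$. By concavity, a minimum-cost flow maximizes the rounded objective. After division by $\eta$, all data are integers bounded by a polynomial in $N/h$, and the quoted theorem applies. □

## 3 A sparse model of the welfare

Fix $k\ge1$ and a current rule $\varphi\in\mathcal A_k$. We seek a minorant of $J_k$ that requires few queries and retains a fixed fraction of every possible improvement.

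Until Proposition 3.3 we consider one agent and omit her index. Write $y_j=\varphi(z_j)$. For another rule $\psi$, write $e=\psi-\varphi$. The function $e$ is 1-Lipschitz, since both $\psi'$ and $\varphi'$ lie in $[0,1]$.

### 3.1 Far from the current rule

Let $\mu_j=-f_j''$, a positive measure on $[0,1]$ of mass $w_j$. Let $\mu=\sum_{j=1}^n\delta_{z_j}\otimes\mu_j$. For nodes $z_a<z_b$, the mass of a rectangle $(z_a,z_b]\times(x,x']$ is obtained from four queries, because
$$\sum_{a<j\le b}f_j=U(t_a,\cdot)-U(t_b,\cdot).$$

For each dyadic interval $T=(\alpha_T,\beta_T]\subset(0,1]$ of length $r_T\ge h$, put
$$a_T=\varphi(\alpha_T)-2r_T,\qquad b_T=\varphi(\beta_T)+2r_T.$$
Let $a_j,b_j$ be these numbers for the interval of length $h$ containing $z_j$. Both $y_j-a_j$ and $b_j-y_j$ belong to $[2h,3h]$.

For $h\le r_T\le1/2$, let $T'$ be the parent of $T$ and define
$$R_T^+=T\times(b_T,b_{T'}],\qquad R_T^-=T\times(a_{T'},a_T].$$
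There are fewer than $4/h$ such rectangles. They are disjoint, and they cover the part of the support of $\mu$ outside the sets $\{z_j\}\times(a_j,b_j]$. Since $\varphi$ is nondecreasing and 1-Lipschitz,
$$2r_T\le\pm(x-\varphi(z))\le6r_T\qquad\text{for }(z,x)\in R_T^\pm.\tag{3.1}$$

Let $c_j$ agree with $f_j$ on $[a_j,b_j]$ and be affine on each side of this interval, with the right derivatives of $f_j$ at $a_j$ and $b_j$ as slopes. Thus $c_j$ is concave, and $-c_j''$ is the restriction of $\mu_j$ to $(a_j,b_j]$. Integrating twice gives
$$\sum_jf_j(y_j+e(z_j))=\sum_jc_j(y_j+e(z_j))-H(e),\tag{3.2}$$
where
$$H(e)=\sum_{T,\pm}\int_{R_T^\pm}\big(\pm e(z)-|x-\varphi(z)|\big)_+\,d\mu(z,x).$$
We replace each integral by a single term:
$$\widetilde H(e)=\sum_{T,\pm}\mu(R_T^\pm)\,\big(\pm e(\beta_T)-r_T\big)_+.$$

**Lemma 3.1.** *For every 1-Lipschitz function $e$,*
$$H(e)\le\widetilde H(e)\qquad\text{and}\qquad\widetilde H(e/7)\le H(e)/7.$$

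*Proof.* For $z\in T$ we have $|e(z)-e(\beta_T)|\le r_T$. By (3.1), on $R_T^\pm$,
$$\big(\pm e(\beta_T)-7r_T\big)_+\le\big(\pm e(z)-|x-\varphi(z)|\big)_+\le\big(\pm e(\beta_T)-r_T\big)_+.$$
Integrate against $\mu$ and sum. The left-hand terms sum to $7\widetilde H(e/7)$. □

### 3.2 Near the current rule

We now approximate the functions $c_j$ at geometrically decreasing distances from $y_j$. Assumption (H2) allows us to query fewer states as the distance decreases.

**Lemma 3.2.** *With $O(h^{-1}\log N)$ queries and $O(h^{-1}\log(N/h))$ operations, one can construct concave piecewise affine functions $\tilde c_j\le c_j$, with slopes in $[0,w_j]$ and $O(\log(N/h))$ pieces each, such that for all real $e_1,\dots,e_n$,*
$$\sum_j\tilde c_j(y_j+e_j/7)\ge\sum_j\frac{6c_j(y_j)+c_j(y_j+e_j)}7-\frac{8\tau}N.\tag{3.3}$$

*Proof.* If $w_j=0$, take $\tilde c_j=0$; such states are ignored below. Let $M=\lceil\log_2(Nh/\tau)\rceil$. Let $\hat c_j$ equal $c_j$ outside $(a_j,b_j)$ and interpolate it at the knots
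$$a_j,\quad y_j,\quad b_j,\quad y_j\pm h2^{-l}\quad(0\le l\le M).$$
We first claim that
$$\hat c_j(y_j+e_j/7)\ge\frac{6c_j(y_j)+c_j(y_j+e_j)}7-w_jh2^{-M}.\tag{3.4}$$

Suppose that $y_j+e_j/7$ lies outside $(a_j,b_j)$, or within $h2^{-M}$ of $y_j$. Then $\hat c_j\ge c_j-w_jh2^{-M}$ at that point, and concavity proves (3.4). Otherwise, the point lies between consecutive knots on one side of $y_j$, whose distances to $y_j$ have ratio at most $3$. Both knots then lie between $y_j$ and $y_j+e_j$. At these knots, $c_j$ dominates its chord joining $y_j$ to $y_j+e_j$. Hence $\hat c_j$ dominates this chord between them, which again proves (3.4).

We query the values at $a_j,y_j,b_j$ and the right derivatives at $a_j,b_j$ for every $j$. This takes $O(n)$ queries. The other values are estimated as follows.

Fix $l$ and $\rho=\pm h2^{-l}$, and put
$$\sigma_j=\frac{f_j(y_j+\rho)-f_j(y_j)}{w_j\rho},\qquad \theta_l=\frac{2^{l/2}\tau}{Nh}.$$
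The number $\sigma_j$ is the average of $\partial_xL(t,y_j+s)$ over $t\in(t_{j-1},t_j)$ and $s$ between $0$ and $\rho$. It therefore lies in $[0,1]$ and is nonincreasing in $j$.

Query $\sigma_j$ only when $(t_{j-1},t_j]$ contains a multiple of $\theta_l$, and set $\tilde\sigma_j=\sigma_j$ for these states. For the other states:

- if $\rho>0$, let $\tilde\sigma_j$ be the next queried value, or $0$ if there is none;
- if $\rho<0$, let $\tilde\sigma_j$ be the preceding queried value, or $1$ if there is none.

In every case, $f_j(y_j)+w_j\rho\tilde\sigma_j$ is a lower bound for $c_j(y_j+\rho)$.

A run of consecutive unqueried states has total weight at most $\theta_l$. On that run, $|\sigma_j-\tilde\sigma_j|$ is bounded by the difference between the two surrounding queried values, with the conventions $1$ and $0$ at the ends. These differences sum to at most $1$. The total error in the values at offset $\rho$ is thus at most $|\rho|\theta_l$. Over all offsets it is at most
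$$2\sum_{l\ge0}h2^{-l}\theta_l=\frac{2\tau}N\sum_{l\ge0}2^{-l/2}\le\frac{7\tau}N.\tag{3.5}$$
The number of queries for these estimates is at most a constant times
$$\sum_{l\ge0}\min\{n,1/\theta_l\}\le\frac1h\sum_{l\ge0}\min\{3,\,256N2^{-l/2}\}=O(h^{-1}\log N).$$

In $\hat c_j$, replace the values at the knots $y_j\pm h2^{-l}$ by these lower bounds. Let $\tilde c_j$ be the least concave majorant of the resulting function; it is computed in $O(M)$ operations. Then $\tilde c_j\le c_j$, with equality outside $(a_j,b_j)$, so its slopes lie in $[0,w_j]$. Moreover, $\hat c_j-\tilde c_j$ is everywhere at most the sum of the errors at the knots of state $j$. Since $h2^{-M}\le\tau/N$, inequalities (3.4) and (3.5) give (3.3). □

We now restore the index of the agent and define the model centered at $\varphi$:
$$G_\varphi(\psi)=\sum_{i=1}^N\Big(\sum_{j=1}^n\tilde c_{ij}(\psi_i(z_j))-\widetilde H_i(\psi_i-\varphi_i)\Big).$$

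**Proposition 3.3.** *The model $G_\varphi$ is constructed with $O(h^{-1}N\log N)$ queries and has the form required in Lemma 2.3. For every $\psi\in\mathcal A_k$,*
$$G_\varphi(\psi)\le J_k(\psi),\qquad
G_\varphi\Big(\frac{6\varphi+\psi}7\Big)\ge\frac{6J_k(\varphi)+J_k(\psi)}7-8\tau.\tag{3.6}$$

*Proof.* Each $\beta_T$ is a node. Each term of $\widetilde H_i$ is therefore a convex function, with two pieces, of one variable $\psi_i(z_j)$. The coefficients of these terms sum to at most $1$ for each agent. This gives the required form. The rectangles cost $O(1/h)$ queries per agent, and Lemma 3.2 accounts for the others. Finally, (3.6) follows by summing (3.2) over the agents and applying Lemmas 3.1 and 3.2, since $c_{ij}(\varphi_i(z_j))=f_{ij}(\varphi_i(z_j))$. □

## 4 Algorithm and complexity

### 4.1 Algorithm and convergence

Start with $\varphi_i^0(z)=z/N$. Stage $k\ge1$ proceeds as follows:

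- compute the grid and the law of $X_k$, and set $\varphi=\varphi^{k-1}$;
- repeat 14 times: construct $G_\varphi$, and replace $\varphi$ by a rule of $\mathcal A_k$ that maximizes it up to $\tau$, using Lemma 2.3;
- call the resulting rule $\varphi^k$.

Every $\varphi^k$ is a feasible rule for the original risk $X$.

**Theorem 4.1.** *Assume (H1) and (H2), and let $X$ have any law on $[0,1]$. Then*
$$0\le J^*-J(\varphi^k)\le4^{-k}\qquad\text{for all }k\ge0.$$
*For $0<\delta<1$, the algorithm reaches a loss at most $\delta$ with*
$$O\Big(\frac{N\log N}{\sqrt\delta}\Big)\text{ queries}\qquad\text{and}\qquad\Big(\frac N{\sqrt\delta}\Big)^{1+o(1)}\text{ operations}.$$
*These bounds are uniform in the utilities and in the law of $X$.*

*Proof.* Fix $k\ge1$ and write $\Delta(\varphi)=J_k^*-J_k(\varphi)$. Let $\varphi^+$ be the result of one repetition, and let $\psi\in\mathcal A_k$ maximize $J_k$. By (3.6),
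$$J_k(\varphi^+)\ge G_\varphi(\varphi^+)\ge G_\varphi\Big(\frac{6\varphi+\psi}7\Big)-\tau\ge J_k(\varphi)+\frac{\Delta(\varphi)}7-9\tau.$$
Thus $\Delta(\varphi^+)\le\frac67\Delta(\varphi)+9\tau$. Since $(6/7)^{14}<1/8$ and $63\tau<h^2/4$,
$$\Delta(\varphi^k)\le\tfrac18\Delta(\varphi^{k-1})+\tfrac14h^2.\tag{4.1}$$

Put $E_k=J^*-J_k(\varphi^k)$. From (4.1) and both parts of Lemma 2.2,
$$E_k\le\tfrac78(J^*-J_k^*)+\tfrac18\big(J^*-J_k(\varphi^{k-1})\big)+\tfrac14h^2\le\tfrac18E_{k-1}+\tfrac{15}{32}4^{-k}.$$
We have $E_0\le J^*\le1$, so induction gives $E_k\le4^{-k}$. Lemma 2.2(i) gives $J^*-J(\varphi^k)\le E_k$.

Stage $k$ uses $O(2^kN\log N)$ queries and $(2^kN)^{1+o(1)}$ operations. It remains to sum these costs up to $k=\lceil\log_4(1/\delta)\rceil$. □

**Corollary 4.2.** *Suppose in addition that every $L_i(t,\cdot)$ is strictly concave on $[0,1]$ for almost every $t$. Then the optimal rule $\varphi^*$ is unique on the support $S$ of $X$, and $\varphi^k\to\varphi^*$ uniformly on $S$.*

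*Suppose further that $\lambda\ge0$ is measurable and that all the functions $x\mapsto L_i(t,x)+\lambda(t)x^2/2$ are concave on $[0,1]$. Let $\nu$ be the image of $\lambda(t)\,dt$ under $q$. If $\nu([z-r,z+r])\ge c\,r^\gamma$ for $z\in S$ and $0<r\le1$, with $c,\gamma>0$, then*
$$\max_i\sup_S|\varphi_i^k-\varphi_i^*|\le2\big(2\cdot4^{-k}/c\big)^{1/(2+\gamma)}.$$

*Proof.* By strict concavity, two maximizers agree almost surely at $X$, and hence on $S$. Every cluster point of $(\varphi^k)$ in the compact set $\mathcal A$ is a maximizer. This proves the first assertion.

For the second, concavity along the segment from $\varphi^*$ to $\varphi^k$ and optimality of $\varphi^*$ give
$$\tfrac12\sum_i\int|\varphi_i^k-\varphi_i^*|^2\,d\nu\le J^*-J(\varphi^k)\le4^{-k}.$$
If $|\varphi_i^k-\varphi_i^*|$ equals $2r$ at $z\in S$, it is at least $r$ on $[z-r,z+r]\cap[0,1]$. Hence $c\,r^{2+\gamma}/2\le4^{-k}$. □

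The product and logarithmic utilities of [9], with a density bounded below on $[0,1]$, satisfy all these hypotheses once $L_i(t,0)$ is subtracted. They also satisfy the next condition with $\kappa=4$.

**Proposition 4.3.** *Assume (H1) and (H2). Suppose that $L_i(t,\cdot)$ is $C^2$ on $[0,1]$ and that, for some $\kappa\ge1$,*
$$|\partial_{xx}L_i(t,x)|\le\kappa\,|\partial_{xx}L_i(t,x')|\qquad\text{for all }i,t,x,x'.$$
*Given $\kappa$, a loss at most $\delta$ can be reached with $O(\kappa^2N/\sqrt\delta)$ queries.*

*Proof.* Let $f=f_{ij}$, $y=\varphi_i(z_j)$ and $a=f'(0+)-f'(1-)$. On $[0,1]$ we have $a/\kappa\le-f''\le\kappa a$. The parabola
$$g(x)=f(y)+f'(y)(x-y)-\kappa a(x-y)^2/2$$
therefore satisfies $g\le f$ on $[0,1]$ and, whenever $y+e\in[0,1]$,
$$g(y+\kappa^{-2}e)\ge f(y)+\kappa^{-2}\big(f(y+e)-f(y)\big).$$
Maximizing the sum of these parabolas over $\mathcal A_k$ takes $O(Nn)$ queries and multiplies $\Delta$ by at most $1-\kappa^{-2}$. Performing $\lceil3\kappa^2\rceil$ such steps at each stage gives (4.1). The proof then ends as for Theorem 4.1. □

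**Remark 4.4.** (a) Values of $U_i$ suffice for the complexity bounds of Theorem 4.1. Replace $L_i(t,\cdot)$ by its interpolant on a uniform grid of mesh at most $\delta/(2N)$. This preserves (H1) and (H2), and it lowers $J$ by at most $\delta/2$. A query to the new economy requires at most three original values, and we solve that economy to precision $\delta/2$.

(b) Suppose that (H1) holds and that $\partial_xL_i$ is $K$-Lipschitz in $t$, but that (H2) fails. Adding $K(1-t)x$ to every $L_i$ restores (H2) and changes $J$ by a constant. After division by $1+K$, the theorem applies to the optimization over comonotone rules.

(c) Any exact minimum-cost flow solver can be used in Lemma 2.3 without affecting the query bound. The recent preprint [12] announces a randomized solver with near-linear running time. We do not rely on it.

### 4.2 Lower bounds

**Theorem 4.5.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $N\ge2$ and $0<\delta<\delta_0$, and let $X$ be uniform on $[0,1]$. Consider a randomized algorithm that returns a rule with expected loss at most $\delta$ for all utilities satisfying (H1) and (H2). On some instance, it makes at least $cN/\sqrt\delta$ queries in expectation.*

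*This remains true if the integrands are required to be smooth, strictly concave and quadratic in $x$, with $\kappa=1$ in Proposition 4.3.*

*Proof.* Fix a smooth function $B\ge0$, compactly supported in $(0,1)$, with $|B''|\le1/2$ and $\gamma=\int B\in(0,1)$. Divide $[0,1]$ into $n$ equal cells, and put $B_j(t)=n^{-2}B(nt-j+1)$. Choose independent uniform labels $\iota_1,\dots,\iota_n\in\{1,\dots,N\}$. Define
$$D_i=\sum_{j:\,\iota_j=i}B_j,\qquad\varepsilon=\frac\gamma{4n^2},\qquad
L_i(t,x)=\Big(\frac34-\frac t2-D_i'(t)\Big)x-\frac\varepsilon2x^2.$$
The coefficient of $x$ is nonincreasing, from $3/4$ to $1/4$, so (H1) and (H2) hold. A query $(i,t,x)$ with $t$ in cell $j$ depends on the labels only through whether $\iota_j=i$.

For a rule $\varphi$, put $\omega_{ij}=n^3\gamma^{-1}\int B_j\varphi_i'$. These numbers are nonnegative, and $\sum_i\omega_{ij}=1$. Integration by parts gives, with $C$ independent of $\varphi$,
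$$J(\varphi)=C+\frac\gamma{n^3}\sum_j\omega_{\iota_jj}-\frac\varepsilon2\int_0^1\sum_i\varphi_i^2.$$
We have $\sum_i\varphi_i^2\le1$. Comparison with the rule that gives the increments in cell $j$ to agent $\iota_j$ yields
$$J^*-J(\varphi)\ge\frac\gamma{n^3}\Big(n-\sum_j\omega_{\iota_jj}\Big)-\frac\gamma{8n^2}.\tag{4.2}$$

After the algorithm stops, draw a guess for each $\iota_j$ with probabilities $(\omega_{ij})_i$. Call a cell *light* if it received fewer than $N/4$ queries. If $Z$ is the total number of queries, at most $4Z/N$ cells are not light.

Fix $j$, the other labels, and all randomness of the algorithm and of the guesses. Run the algorithm with the bump $B_j$ deleted. List the agents named in cell $j$, first by the queries and then by the guess, and keep the first $\lceil N/4\rceil$ entries. This list does not depend on $\iota_j$. The true run agrees with this run until $\iota_j$ is first named in cell $j$. Thus, if the cell is light and the guess is correct, $\iota_j$ belongs to the list. This event has probability at most $\lceil N/4\rceil/N\le1/2$. Consequently,
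$$\mathbb E\sum_j\omega_{\iota_jj}\le\frac n2+\frac{4\,\mathbb EZ}N.$$

If $\mathbb EZ\le Nn/16$, then (4.2) gives an expected loss of at least $\gamma/(8n^2)$. For $\delta<\delta_0=\gamma/8$, choose the largest $n$ such that $\gamma/(8n^2)>\delta$. Then $n\ge\frac12\sqrt{\gamma/(8\delta)}$, and necessarily $\mathbb EZ>Nn/16$. Some choice of labels attains this bound. □

For every fixed $N\ge2$, the query complexity under (H1) and (H2) is therefore $\Theta(\delta^{-1/2})$. For fixed $\kappa$, on the class of Proposition 4.3, it is $\Theta(N\delta^{-1/2})$. We do not know whether the factor $\log N$ can be removed in general.

We close with the method of [9]. It sets $x^{k+1}=x^k+\rho_k(y^k-x^k)$, with an exact line search over $\rho_k\in[0,1]$. The rule $y^k$ divides the lowest value of $X$ equally among a nonempty set of agents. The formula printed in [9] omits the last agent from that set; the result below holds whether or not she is included. Its proof adapts the zigzagging argument of Canon and Cullum [7].

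**Proposition 4.6.** *There are a three-agent economy with strictly concave quadratic expected utilities and a starting point for which the method of [9] satisfies*
$$\limsup_{k\to\infty}k\,(J^*-J(x^k))>0.$$

*Proof.* We dispense with the normalization. Let $X$ be uniform on $[1,2]$, and let $L_i(t,x)=c_ix-x^2/2$ on $[0,2]$, with $(c_1,c_2,c_3)=(9/2,4,2)$. Put
$$x^*(z)=(z/2+1/4,\;z/2-1/4,\;0).$$
With $\|\cdot\|$ the norm of $L^2([1,2];\mathbb R^3)$, expansion gives, for every rule $x$,
$$J(x^*)-J(x)=\int_1^2\Big(\frac94-\frac z2\Big)x_3(z)\,dz+\frac12\|x-x^*\|^2.\tag{4.3}$$
In particular, $x^*$ is optimal.

We have $y_1^k(1)\in\{0,1/3,1/2,1\}$, whereas $x_1^*(1)=3/4$. The difference $y_1^k-x_1^*$ is $\frac12$-Lipschitz, so $\|y^k-x^*\|^2\ge1/96$. Thus $\|y^k-x^*\|\ge2r$ with $r=1/20$.

Write $g_k=J^*-J(x^k)$. Start from $x^0=(1-s)x^*+s(0,0,z)$, with $s>0$ so small that $g_0\le r^2/8$. Since $g_k$ is nonincreasing, (4.3) gives $\|y^k-x^k\|\ge r$. Exact line search then yields
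$$g_k-g_{k+1}\ge r^2\rho_k^2/2,$$
and in particular $\rho_k\le1/2$. Since $y_3^j\ge0$, (4.3) also gives
$$g_k\ge s\prod_{j<k}(1-\rho_j)\ge s\exp\Big(-2\sum_{j<k}\rho_j\Big).$$
If $kg_k\to0$, the Cauchy–Schwarz inequality gives $\sum_{k\le j<2k}\rho_j\le\sqrt{2kg_k}/r\to0$. Hence $\sum_{j<k}\rho_j=o(\log k)$ and $g_k\ge k^{-o(1)}$, a contradiction. □
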